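# The Minimax Rate of Concrete Score Estimation at Every Noise Level and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete diffusion model is trained by estimating the concrete score of the noised data distribution at each noise level. For an arbitrary target on $[S]^d$, the known minimax analysis gives a score-entropy error of order (number of states)/(sample size). It is silent when there are fewer samples than states.

We determine the minimax error at every noise level and every sample size, for both uniform and masking diffusion. The training set may contain clean samples, noised samples, or both. Our bounds match up to factors that are polynomial in $d$, $S$ and the noise parameters, and polylogarithmic in the sample size. The rate is given by an explicit *effective vocabulary size*, which increases from the exponential of the Shannon capacity of the noising channel to $S$. Below capacity the data are asymptotically useless, and above it the error is exponentially small in $d$. Clean samples can be exponentially more informative than noised ones, and the two together can be exponentially better than either alone. The main ingredient is a sharp spectral inequality: among all targets, the uniform distribution maximizes every Schatten norm of order at most two of the denoising operator.

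## 1 Introduction

Discrete diffusion models generate sequences by reversing a Markov chain that corrupts tokens independently [CBD+22]. The reverse chain is determined by the *concrete scores* $p_t(y)/p_t(x)$, where $p_t$ is the law of the data after noising for time $t$. Score-entropy discrete diffusion (SEDD) learns these ratios under a Bregman loss [LME24]. Analyses of its samplers, such as [RCRY25], give bounds of the form

$$
\mathrm{KL}(p_\delta\,\|\,p_{\rm output})\lesssim \mathcal E_{\rm init}+\mathcal E_{\rm dis}+\mathcal E_{\rm SE}, \tag{1}
$$

where $\delta$ is the early stopping time. The first two terms come from initialization and discretization, and more computation reduces them. The last term accumulates the score estimation errors over the noise levels.

Cho and Wu [CW26] asked how small the score error can be. They studied all distributions on the state space $\mathcal X$ with bounded neighboring density ratios, and obtained the rate $|\mathcal X|/m$ from $m\gtrsim|\mathcal X|$ samples, up to logarithms and the ratio bound. Every $p_t$ has bounded ratios, so their upper bound applies to diffusion models. However, the distributions that the forward process can produce at time $t$ form a much smaller class. The minimax error for the scores that a diffusion model actually has to learn was left undetermined.

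We solve this problem. Suppose that we observe $n$ samples from the target and $m$ samples from $p_t$. We show that the minimax error at time $t$ is, up to polynomial and logarithmic factors, the smallest of

$$
\min_{0\le\gamma\le1}\Big(\frac{A_t(\gamma)^d}{n}\Big)^{\gamma},\qquad
\min_{0\le\gamma\le\infty}\Big(\frac{A_t(\gamma)^d}{m}\Big)^{\frac{\gamma}{1+\gamma}},\qquad
\min_{1\le\gamma\le\infty}\frac{A_t(\gamma)^d}{n^{1/\gamma}\,m^{1-1/\gamma}}. \tag{2}
$$

Here $A_t(\gamma)\in[1,S]$ is an elementary function of the noise on a single token, defined in (5). Our contributions are as follows.

- *Matching bounds for all sample sizes.* We prove (2) nonasymptotically, with no assumption on the target. Clean and noised samples give different rates, and each rate passes through several regimes. The rate $S^d/m$ is only the last regime for noised samples.
- *A sharp spectral inequality.* The noise acts independently on the tokens, but the target may have arbitrary dependence. We show that the uniform target is nevertheless exactly extremal for the two families of quantities that control the risk. This reduces a problem on $[S]^d$ to a formula for one token.
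- *A threshold at capacity.* Let $\mathsf C_t$ be the Shannon capacity of the token channel. With exponentially fewer than $e^{d\mathsf C_t}$ samples, no estimator asymptotically beats one that ignores the data. With exponentially more, the error is exponentially small.
- *Optimality of SEDD at every stopping time.* Formula (2) at $t=\delta$ bounds the aggregated score error. It is also the minimax KL rate for estimating $p_\delta$ by any method.

### 1.1 Organization of the paper

Section 2 describes the models, and Section 3 states the results and compares them with earlier work. Section 4 evaluates the rates in an example. Section 5 discusses limitations. The proofs are in Appendix A.

### 1.2 Notation

We write $[S]=\{1,\dots,S\}$ and assume $S\ge2$. The letter $u$ denotes the uniform distribution on a power of $[S]$. For nonnegative vectors, $\mathsf H^2(q,q')=\sum_x(\sqrt{q(x)}-\sqrt{q'(x)})^2$. The letters $c,C$ denote positive numerical constants that may change between occurrences, and $\lesssim$ hides such a constant. The singular values of a matrix $B$ are $\mathsf s_1(B)\ge\mathsf s_2(B)\ge\cdots$.

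## 2 Preliminaries on discrete diffusion models

### 2.1 Forward and reverse chains

The target $p$ is a distribution on $[S]^d$. The forward chain has rate matrix $Q$ and changes one coordinate at a time. Put $\rho=e^{-t}$.

- **Uniform diffusion.** Here $\mathcal X=[S]^d$, and a token jumps to each other symbol at rate $1/S$. At time $t$ it has been kept with probability $\rho$, and resampled uniformly otherwise.
- **Masking diffusion.** Here $\mathcal X=([S]\cup\{\mathrm{MASK}\})^d$, and a token is masked at rate one. At time $t$ it is still visible with probability $\rho$.

Let $W_t(z,x)$ be the transition kernel from $[S]^d$ to $\mathcal X$, so that $p_t=pW_t$. Let $\mathcal N(x)=\{y\ne x:Q(y,x)>0\}$. The reverse chain jumps from $x$ to $y\in\mathcal N(x)$ at rate $Q(y,x)s^p(y,x)$, where $s^p(y,x)=p_t(y)/p_t(x)$.

In both models, the off-diagonal row and column sums of $Q$ are at most $dS$. Inspecting one coordinate also gives, as in [CW26],

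$$
W_t(z,y)\le\zeta\,W_t(z,x)\quad\text{for }y\in\mathcal N(x),\qquad \zeta=\frac{S}{1-\rho}. \tag{3}
$$

In particular, $s^p\le\zeta$.

### 2.2 The score-entropy loss

Let $D(a,b)=b-a-a\log(b/a)$, with $D(0,b)=b$. The loss of a positive score estimate $s$ at time $t$ is

$$
\mathcal L_t(s,p)=\sum_{x}p_t(x)\sum_{y\in\mathcal N(x)}Q(y,x)\,D\big(s^p(y,x),s(y,x)\big). \tag{4}
$$

For a grid $0=t_0<\dots<t_K=T-\delta$, the aggregated loss in (1) is
$$\mathcal E_{\rm SE}=\sum_{k<K}(t_{k+1}-t_k)\,\mathcal L_{T-t_k}(s_{T-t_k},p).$$

## 3 Main results

### 3.1 Minimax lower and upper bounds at a single noise level

Fix $t>0$. We observe $n$ *clean* samples from $p$ and $m$ *noised* samples from $p_t$, all independent, with $n+m\ge1$. Ordinary training has $m=0$. The estimator of [CW26] operates in the case $n=0$. Define

$$
\mathcal R_t(n,m)=\inf_{s}\ \sup_{p}\ \mathbb E\,\mathcal L_t(s,p),
$$

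where the supremum runs over all distributions on $[S]^d$.

For $Z\sim p$ and $X\sim W_t(Z,\cdot)$, consider the likelihood ratio $\Lambda_p=W_t(Z,X)/p_t(X)$. For one uniform token it equals $a_+$ with probability $w$, and $a_-$ otherwise. The table gives these values, together with the squared maximal correlation $\eta$ between the token and its noised version.

| | $a_+$ | $a_-$ | $w$ | $\eta$ |
|---|---|---|---|---|
| uniform | $1+(S-1)\rho$ | $1-\rho$ | $a_+/S$ | $\rho^2$ |
| masking | $S$ | $1$ | $\rho$ | $\rho$ |

The capacity of the token channel is $\mathsf C_t=w\log a_++(1-w)\log a_-$. The **effective vocabulary size** is

$$
A_t(\gamma)=\begin{cases}\big(w\,a_+^\gamma+(1-w)\,a_-^\gamma\big)^{1/\gamma},&0<\gamma\le1,\\[2pt] 1+(S-1)\,\eta^{1/\gamma},&1\le\gamma<\infty.\end{cases} \tag{5}
$$

The two expressions agree at $\gamma=1$. The function is continuous and nondecreasing, with limits $A_t(0)=e^{\mathsf C_t}$ and $A_t(\infty)=S$.

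Denote the three quantities in (2) by $r^{\rm clean}$, $r^{\rm noised}$ and $r^{\rm joint}$. Let $r_t(n,m)$ be their minimum, omitting any quantity that involves an empty sample. Then $1/(n+m)\le r_t(n,m)\le1$. Finally, put

$$
\Gamma_t=\frac{dS}{\rho(1-\rho)}.
$$

**Theorem 3.1.** *For both diffusions and all $S,d,t,n,m$,*
$$\mathcal R_t(n,m)\ \ge\ \Gamma_t^{-C}\,r_t(n,m).$$

The proof is in Appendix A.1. The hard targets use a sparse random code on one block of tokens and small oscillations on the remaining block. Codes produce the range $\gamma<1$, and oscillations produce the range $\gamma>1$. Varying the sizes of the two blocks gives the regime $\gamma=1$.

The following estimator attains the rate. It starts from the noised empirical distribution of the clean samples, and uses the noised samples to fit a signed correction with $M$ terms.

> **Algorithm 1: corrected empirical score.** The input is the data and an integer $M\ge0$.
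>
> 1. From the clean samples form $\bar q=\frac1n\sum_{i}W_t(Z_i,\cdot)$. If $n=0$, set $\bar q=0$.
> 2. If $M=0$, set $\hat q=\bar q$ and go to step 5.
> 3. For every $z_1,\dots,z_M\in[S]^d$, take a minimal $(m|\mathcal X|)^{-1}$-net, in the supremum norm, of
> $$\mathrm{span}\{\bar q,W_t(z_1,\cdot),\dots,W_t(z_M,\cdot)\}\cap[-2,2]^{\mathcal X}.$$
> Replace each net point $v$ by a distribution closest in $\mathsf H$ to its positive part $v_+$.
> 4. Use the noised samples to select $\hat q$ among these distributions, by the rule in Lemma A.3.
> 5. Return $s(y,x)=\hat q(y)/\hat q(x)$, clipped to $[1/(n+m),\zeta]$. Use the value $\zeta$ if $\hat q(x)=0$.

**Theorem 3.2.** *For both diffusions there is a choice of $M$, depending only on $S,d,t,n,m$, such that for every target $p$,*
$$\mathbb E\,\mathcal L_t(s,p)\ \le\ \Gamma_t^{C}\log^3\!\big(e(n+m)\big)\,r_t(n,m).$$
*With $M=0$ and $n\ge1$, the same bound holds with $r^{\rm clean}$ in place of $r_t(n,m)$.*

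The proof is in Appendix A.2.

**Remark.** For $M=0$, the output is the clipped minimizer of the empirical denoising score entropy, with the forward noise integrated out. One entry costs $O(nd)$ operations. Thus the unrestricted SEDD objective is nearly minimax on clean data at every noise level. For $M\ge1$, Algorithm 1 is not computationally efficient.

The upper bound rests on the next theorem. Define the matrix

$$
B_p(z,x)=\sqrt{p(z)}\;W_t(z,x)\big/\sqrt{p_t(x)},\qquad p_t(x)>0.
$$

Its transpose represents the denoising operator $g\mapsto\mathbb E[g(Z)\mid X]$ from $L^2(p)$ to $L^2(p_t)$. Let $\lambda_j(p)\in(0,1]$ be its nonzero squared singular values.

**Theorem 3.3.** *For both diffusions, every $t>0$ and every distribution $p$ on $[S]^d$,*

$$
\text{(a)}\quad \mathbb E\,\Lambda_p^{\gamma}\le A_t(\gamma)^{\gamma d}\quad(0\le\gamma\le1),\qquad\qquad
\text{(b)}\quad \sum_j\lambda_j(p)^{1/\gamma}\le A_t(\gamma)^{d}\quad(1\le\gamma\le\infty).
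$$

*Both are equalities for $p=u$.*

The proof is in Appendix A.3. Part (b) cannot be proved by comparing eigenvalues one at a time. A target supported on a good error-correcting code has exponentially many eigenvalues close to one, whereas $\lambda_2(u)=\eta$. For uniform diffusion, we split the denoising operator into two factors using a carefully chosen intermediate weight. The first factor has a small Frobenius norm, and the second contracts volumes at least as fast as the unweighted forward chain.

Below capacity, we can remove the polynomial factors altogether. Let $\mathcal L_t^0=\sup_p\mathcal L_t(s^u,p)$ be the worst-case loss of the score of the uniform target. This score uses no data, and $\mathcal L^0_t/d$ is a positive constant depending only on $S$ and $t$.

**Theorem 3.4.** *Fix $S$ and $t$, and let $d\to\infty$ with $n+m=e^{Rd+o(d)}$.*

1. *If $R<\mathsf C_t$, then $\mathcal R_t(n,m)/\mathcal L_t^0\to1$.*
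2. *If $R>\mathsf C_t$, then $\mathcal R_t(n,m)\to0$ exponentially fast in $d$.*

The proof is in Appendix A.4. For masking diffusion the threshold is $S^{\rho d}$ samples, while the state space has $(S+1)^d$ elements.

### 3.2 Implications for the aggregated score-entropy loss

**Theorem 3.5.** *Suppose that we observe $n$ samples from $p$ and $m$ samples from $p_\delta$. Put $\bar r=\Gamma_\delta^{C}\log^3(e(n+m))\,r_\delta(n,m)$. For every grid there are score estimates with $\sup_p\mathbb E\,\mathcal E_{\rm SE}\le T\bar r$. Moreover,*

$$
\Gamma_\delta^{-C}\,r_\delta(n,m)\ \le\ \inf_{\hat q}\sup_p\ \mathbb E\,\mathrm{KL}(p_\delta\|\hat q)\ \le\ \bar r .
$$

The proof is in Appendix A.5. Consider any sampler satisfying (1), with $\mathcal E_{\rm init}$ and $\mathcal E_{\rm dis}$ at most $\bar r$. With these scores it is a nearly minimax estimator of $p_\delta$, for every sample size and stopping time.

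The classical rate returns when the noise is very small. Suppose that $\delta\le1/d$. For uniform diffusion, $\log S-\mathsf C_\delta$ is the entropy of a noised fixed token, and for masking it is $(1-e^{-\delta})\log S$. In both cases it is at most $d^{-1}\log(edS)$. Hence $r_\delta(n,m)$ is within a factor $2edS$ of $\min\{1,S^d/(n+m)\}$.

### 3.3 Comparison with recent work on score estimation

**Unrestricted targets.** The upper bound of [CW26] is $\widetilde O(|\mathcal X|/m)$, and Wakasugi and Suzuki [WS25] have a bound of this order for neural estimators. At fixed $t$, Theorem 3.2 improves on it exponentially whenever $m=e^{Rd}$ with
$$R<\log S+(1-1/S)\log(1/\eta).$$
This follows by differentiating the second quantity in (2) with respect to $1/\gamma$ at zero. It does not conflict with the lower bound of [CW26], whose class is not restricted to forward marginals.

The gap also concerns the estimator. For uniform diffusion with $p=u$ and $m\le S^d$, every count has mean at most one. The thresholding rule of [CW26] then returns $1/m$ for a score equal to one, with probability at least $1-1/\log m$.

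**Structured targets.** Blunda et al. [BFSD26] treat sparse targets, and Kumar and Deb [KD26] treat Markov random fields. Yoon and Chakraborty [YC26] obtain rates in terms of the effective support size $\mathfrak s_n(p)=\sum_z\min\{np(z),1\}$. For $m=M=0$, Lemmas A.2 and A.4 give the target-dependent bound

$$
\mathbb E\,\mathcal L_t(s,p)\le\Gamma_t^C\log(en)\,\big(\mathbb E\min\{1,\Lambda_p/n\}+1/n\big).
$$

Since $\Lambda_p\le1/p(Z)$, the expectation is at most $\mathfrak s_n(p)/n$. It can be exponentially smaller. For $p=u$ and $n=e^{Rd}$ with $\mathsf C_t<R<\log S$, it decays exponentially, while $\mathfrak s_n(p)/n=1$.

**Gaussian diffusion.** Minimax score estimation in fixed dimension was studied in [WWY24, DKXZ24]. The first of these also passes from Hellinger error to score error. Goldfeld et al. [GGNP20] relate the convergence of smoothed empirical measures to $\chi^2$-information, which corresponds to $\gamma=1$ here. Biroli et al. [BBDM24] derive an entropic threshold for the collapse of the empirical score. Daras et al. [DCD25] study training with a combination of clean and noisy data.

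**Soft covering.** Approximating a channel output by a random code is the subject of channel resolvability [HV93, Hay06]. Exact random-coding exponents are known for i.i.d. and constant-composition inputs [PTM17, YC19]. The formula for $r^{\rm clean}$ is the known KL soft-covering rate for a uniform input, and Lemma A.4 is a soft-covering bound. What is new for this term is that it holds for every dependent target and that no estimator improves on it. We are not aware of earlier versions of Theorem 3.3(b), or of the rates $r^{\rm noised}$ and $r^{\rm joint}$.

## 4 Numerical illustration

We evaluate (2) for uniform diffusion with $S=2$ and $\rho=1/2$. No simulation is involved. Here $A_t(0)\approx1.14$, $A_t(1)=1.25$ and $|\mathcal X|=2^d$. The rates are shown up to polynomial factors, and the thresholds are rounded.

| data | sample size | optimal $\gamma$ | minimax error |
|---|---|---|---|
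| either | below $1.14^d$ | $0$ | no decay |
| clean | $1.14^d$ to $1.34^d$ | in $(0,1)$ | $(A_t(\gamma)^d/n)^\gamma$ |
| clean | above $1.34^d$ | $1$ | $1.25^d/n$ |
| noised | $1.14^d$ to $1.44^d$ | in $(0,1)$ | $(A_t(\gamma)^d/m)^{\gamma/(1+\gamma)}$ |
| noised | $1.44^d$ to $2.18^d$ | $1$ | $\sqrt{1.25^d/m}$ |
| noised | $2.18^d$ to $4^d$ | in $(1,\infty)$ | $(A_t(\gamma)^d/m)^{\gamma/(1+\gamma)}$ |
| noised | above $4^d$ | $\infty$ | $2^d/m$ |

With $2^d$ samples, the ratio of states to samples is one. The minimax error is already about $0.79^d$ for noised data and $0.625^d$ for clean data.

The two kinds of data can also complement each other. Either $n=4^d$ clean samples or $m=6.4^d$ noised samples alone give error $0.3125^d$. Together they give at most $0.297^d$, by taking $\gamma=2$ in $r^{\rm joint}$. The noised samples determine the leading singular directions, and the clean samples determine the rest.

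## 5 Discussion

For unrestricted targets, the difficulty of learning a concrete score is described by the single function $A_t$. Its value at zero is the threshold for learning. Its value at one gives the effective number of parameters for clean data, and its value at infinity gives that number for noised data.

Several questions remain. We have not optimized the powers of $\Gamma_t$, and the bounds are most informative when $d$ is large. We do not know whether $r^{\rm noised}$ can be attained in time polynomial in the sample size. The proof of Theorem 3.3 uses the form of the two rate matrices, so other noising processes need further ideas. Finally, the threshold $e^{d\mathsf C_t}$ is exponential at every fixed noise level. Noise alone therefore does not remove the curse of dimensionality, and learning from polynomially many samples at such a level requires structure in the target.

## A Proofs of the main results

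We write $A=A_t$ and $\Gamma=\Gamma_t\ge8$. The symbols $\gtrsim_\Gamma$ and $\asymp_\Gamma$ hide factors $\Gamma^C$. Let
$$\Phi(\Delta)=e^\Delta-1-\Delta.$$
The *level-$k$ space* in $L^2(u)$ is spanned by products of $k$ mean-zero functions of distinct coordinates. On $d$ coordinates its dimension is $N_k=\binom dk(S-1)^k$.

### A.1 Proof of Theorem 3.1

A *design* consists of nonnegative integers $d_1,d_2,\ell,k$ with $d_1+d_2=d-1$, $k\le d_2$, and

$$
\ell=\lfloor(d_1+1)w_\beta\rfloor\ \text{ for some }\beta\in[0,1],\qquad\text{where } w_\beta=w\,a_+^\beta/A(\beta)^\beta .
$$

To a design we attach the numbers

$$
a=a_+^{\ell}a_-^{d_1-\ell},\quad P=\binom{d_1}{\ell}w^\ell(1-w)^{d_1-\ell},\quad N=\binom{d_2}{k}(S-1)^k,\quad J=aN,\quad \varepsilon=P\eta^k .
$$

The integer $\ell$ is a mode of $\mathrm{Binom}(d_1,w_\beta)$, so it has probability at least $1/d$ under that law. This says that

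$$
Pa^\beta\ge A(\beta)^{\beta d_1}/d. \tag{6}
$$

Since $w_\beta\ge w$, we have $\ell\ge d_1w-1$, and so $\log a\ge d_1\mathsf C_t-\log(a_+/a_-)$. Hence $1/\Gamma\le a\le S^d$.

**Lemma A.1.** *For every design,*
$$\mathcal R_t(n,m)\gtrsim_\Gamma V:=\min\{\varepsilon,\ \varepsilon J/n,\ J/m\},$$
*where division by zero gives $+\infty$. The same bound holds for $\inf_{\hat q}\sup_p\mathbb E\,\mathsf H^2(p_t,\hat q)$.*

Steps I–III prove the lemma, and Step IV chooses the design.

#### Step I: A family of targets

Split the coordinates into a first block of length $d_1$ and a second of length $d_2+1$. Write $\mu=uW_t=\mu_1\otimes\mu_2$.

Put $b=a/16$ and $M=\lceil b\rceil$. Draw $z_1,\dots,z_M$ independently and uniformly from $[S]^{d_1}$. On the first block define

$$
\Lambda_j(x)=\frac{W_t(z_j,x)}{\mu_1(x)},\qquad F=b+\sum_j\Lambda_j,\qquad \pi_j=\frac{\Lambda_j}{F},\qquad E_j=\Big\{\Lambda_j=a,\ \sum_{i\ne j}\Lambda_i\le \frac a4\Big\}.
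$$

On $E_j$ we have $\pi_j\ge16/21>3/4$, so these sets are disjoint. We also have $\mu_1(\Lambda_j=a)=P/a$. For fixed $x$, the sum over $i\ne j$ is independent of $z_j$ and has mean $M-1\le a/16$. Markov's inequality gives $\mathbb E\sum_j\mu_1(E_j)\ge\frac34MP/a$. We may therefore fix the points $z_j$ so that

$$
\sum_j\mu_1(E_j)\ge P/32. \tag{7}
$$

On the second block, take an orthonormal basis of the level-$k$ space on the first $d_2$ coordinates. The sum of the squares of its elements is the constant $N$, since the space is invariant under a transitive group. Multiply each element by one fixed mean-zero, unit-norm function of the last coordinate. This gives orthonormal mean-zero functions $\chi_1,\dots,\chi_N$ with $\sum_i\chi_i^2\le SN$.

Let $\tilde\chi_i(x')=\mathbb E_u[\chi_i(Z')\mid X'=x']$, where $(Z',X')$ is a uniform second block and its noised version. On one token, this conditional expectation preserves means and multiplies inner products of mean-zero functions by $\eta$. The $\tilde\chi_i$ are thus orthogonal in $L^2(\mu_2)$, with mean zero and squared norm $\eta^{k+1}$.

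For $\xi\in\{\pm1\}^{M\times N}$ put

$$
g_j=\tau\sum_i\xi_{ji}\chi_i,\qquad \tau^2=\frac{c}{\Gamma^2N}\cdot\frac V\varepsilon .
$$

Call $\xi$ *valid* if $\max_j\|g_j\|_\infty\le1/2$. By Hoeffding's inequality, a uniformly random $\xi$ is invalid with probability at most $2S^{2d}\exp(-1/(8\tau^2SN))$. This is at most $1/4$ when $c$ is small.

For valid $\xi$ define the distribution

$$
p_\xi(z,z')=\frac{u(z')}{b+M}\Big(b\,u(z)+\sum_j\mathbb 1\{z=z_j\}\,(1+g_j(z'))\Big).
$$

Its marginal at time $t$ is $q_\xi=q_0\,(1+h_\xi)$, where

$$
q_0(x,x')=\frac{\mu(x,x')F(x)}{b+M},\qquad h_\xi(x,x')=\tau\sum_{j,i}\xi_{ji}\,\pi_j(x)\,\tilde\chi_i(x').
$$

We have $|h_\xi|\le1/2$ and $\mathbb E_\mu h_\xi=0$. Also $q_0\ge\mu\,b/(2b+1)\ge\mu/(48\Gamma)$.

#### Step II: Reduction to estimating $h_\xi$

For an array $e(y,x)$, let
$$\|e\|_*^2=\sum_x\sum_{y\in\mathcal N(x)}\mu(y)Q(y,x)e(y,x)^2,$$
and write $\nabla g(y,x)=g(y)-g(x)$. The Efron–Stein inequality gives $\mathrm{Var}_\mu(g)\le\|\nabla g\|_*^2$. Indeed, $\|\nabla g\|_*^2$ is the sum over coordinates of the mean squared change in $g$ when that coordinate is resampled (uniform diffusion) or masked (masking diffusion).

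Let $e_\xi=\nabla\log(1+h_\xi)$. For valid $\xi,\xi'$, take $g=\log(1+h_{\xi'})-\log(1+h_\xi)$. Then
$$\mathrm{Cov}_\mu(g,h_{\xi'}-h_\xi)\ge\tfrac23\|h_{\xi'}-h_\xi\|^2_{L^2(\mu)}.$$
By Cauchy–Schwarz,

$$
\|e_{\xi'}-e_\xi\|_*\ge\tfrac23\|h_{\xi'}-h_\xi\|_{L^2(\mu)}. \tag{8}
$$

Given a score estimate $s$, put $e=\log s-\nabla\log q_0$. Then

$$
\mathcal L_t(s,p_\xi)=\sum_x\sum_{y\in\mathcal N(x)}q_\xi(y)\,Q(y,x)\,\Phi\big(e(y,x)-e_\xi(y,x)\big).
$$

Since $|e_\xi|\le\log3$, clipping $e$ to $[-\log3,\log3]$ can only decrease this sum. Call the clipped array $\bar e$. As $\Phi(\Delta)\ge\Delta^2/18$ for $|\Delta|\le\log9$, we get $\mathcal L_t(s,p_\xi)\gtrsim_\Gamma\|\bar e-e_\xi\|_*^2$.

Let $\hat\xi$ minimize $\|\bar e-e_{\xi'}\|_*$ over valid $\xi'$. The triangle inequality and (8) give

$$
\mathcal L_t(s,p_\xi)\gtrsim_\Gamma\|h_{\hat\xi}-h_\xi\|^2_{L^2(\mu)} .
$$

The same minimum-distance argument applies to the Hellinger loss, since
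$$\mathsf H^2(q_\xi,q_{\xi'})\ge\tfrac16\sum q_0\,(h_\xi-h_{\xi'})^2\gtrsim_\Gamma\|h_\xi-h_{\xi'}\|^2_{L^2(\mu)}.$$

#### Step III: Assouad's argument

Suppose that valid $\xi,\xi'$ differ only in entry $(j,i)$. For one clean sample,
$$\chi^2(p_{\xi'}\|p_\xi)\le\frac{8\tau^2}{b+M}\lesssim\frac{\tau^2}a.$$
For one noised sample, use $\pi_j\le\min\{1,\Lambda_j/b\}\le16(\Lambda_j/a)^\beta$ and (6):

$$
\chi^2(q_{\xi'}\|q_\xi)\le\frac{8\tau^2\eta^{k+1}}{b+M}\,\mathbb E_{\mu_1}[\Lambda_j\pi_j]\lesssim\frac{\tau^2\eta^k}{a}\cdot\frac{A(\beta)^{\beta d_1}}{a^\beta}\le\frac{d\,\tau^2\varepsilon}{a}.
$$

By the choice of $\tau$, the KL divergence between the two laws of the whole data set is at most $1/2$ when $c$ is small. Their total variation distance is then at most $1/2$.

For any estimate $\hat h$, put $\hat c_i(x)=\langle\hat h(x,\cdot),\tilde\chi_i\rangle_{\mu_2}/(\tau\eta^{k+1})$. The corresponding coefficient of $h_\xi$ is $\sum_{j}\pi_{j}(x)\xi_{ji}$. On $E_j$ this coefficient has the sign of $\xi_{ji}$ and absolute value at least $1/2$. Bessel's inequality gives

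$$
\|\hat h-h_\xi\|^2_{L^2(\mu)}\ge\frac{\tau^2\eta^{k+1}}4\sum_{j,i}\sum_{x\in E_j}\mu_1(x)\,\mathbb 1\{\xi_{ji}\hat c_i(x)\le0\}.
$$

Fix $j,i,x$. At least half of all sign arrays are valid both before and after flipping entry $(j,i)$. For each such pair, the two probabilities of the displayed event sum to at least $1/2$. Averaging over $\xi$ and using (7),

$$
\max_{\xi\text{ valid}}\mathbb E_\xi\|\hat h-h_\xi\|^2_{L^2(\mu)}\gtrsim\tau^2\eta^{k+1}NP\gtrsim_\Gamma V,
$$

where the last step uses $\eta\ge\Gamma^{-2}$. This proves Lemma A.1.

#### Step IV: Choosing the design

For $\gamma\in[1,\infty]$ put $\kappa_\gamma=(S-1)\eta^{1/\gamma}/A(\gamma)$. Both $w_\gamma$ and $\kappa_\gamma$ are continuous and increasing on their ranges. List designs in the following order, each with a label $\gamma$.

1. Take $d_2=k=0$ and $\ell=\lfloor dw_\gamma\rfloor$, as $\gamma$ increases from $0$ to $1$.
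2. Take $\gamma=1$, $\ell=\lfloor(d_1+1)w_1\rfloor$ and $k=\lfloor(d_2+1)\kappa_1\rfloor$, as $d_1$ decreases from $d-1$ to $0$.
3. Take $d_1=\ell=0$ and $k=\lfloor d\kappa_\gamma\rfloor$, as $\gamma$ increases from $1$ to $\infty$.

Each part starts with the design that ends the previous part. Between consecutive designs, each of $d_1,d_2,\ell,k$ changes by at most one. The numbers $w,1-w,a_\pm,\eta$ all lie in $[\Gamma^{-2},\Gamma]$. Hence $J$ and $\varepsilon$ change by at most a factor $\Gamma^C$ at each step.

In parts 2 and 3, $k$ is a mode of $\mathrm{Binom}(d_2,\kappa_\gamma)$, so $N\eta^{k/\gamma}\ge A(\gamma)^{d_2}/d$. Together with (6), this shows that every listed design satisfies

$$
\varepsilon J^\gamma\ge\Gamma^{-2}A(\gamma)^{\gamma d}\quad\text{if }\gamma\le1,\qquad\qquad \varepsilon^{1/\gamma}J\ge\Gamma^{-2}A(\gamma)^d\quad\text{if }\gamma\ge1. \tag{9}
$$

In particular,

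$$
\varepsilon\asymp_\Gamma J/m\quad\Longrightarrow\quad\varepsilon\asymp_\Gamma\varepsilon^{\frac1{1+\gamma}}(J/m)^{\frac\gamma{1+\gamma}}\gtrsim_\Gamma r^{\rm noised}. \tag{10}
$$

*Case 1: some design in parts 1 or 2 has $J\ge\max\{n,m\varepsilon\}$.* Take the first such design. It has $V=\varepsilon$. If it is the first in the list, (9) with $\gamma=0$ gives $V\gtrsim_\Gamma1$. Otherwise, comparison with its predecessor gives $J\asymp_\Gamma\max\{n,m\varepsilon\}$. If the maximum is $m\varepsilon$, apply (10). If it is $n$, then $V\asymp_\Gamma\varepsilon(J/n)^\gamma\gtrsim_\Gamma r^{\rm clean}$ by (9).

*Case 2: Case 1 fails, and the last design of part 2 has $m\varepsilon\le n$.* This design has $J<n$. Thus $V=\varepsilon J/n\gtrsim_\Gamma A(1)^d/n\ge r^{\rm clean}$.

*Case 3: both cases fail.* Then part 3 starts with $m\varepsilon>\max\{n,J\}$. If this inequality holds throughout part 3, the last design has $V=J/m\gtrsim_\Gamma S^d/m\ge r^{\rm noised}$.

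Otherwise, take the first design in part 3 with $m\varepsilon\le\max\{n,J\}$. It satisfies $m\varepsilon\asymp_\Gamma\max\{n,J\}$, and so $V\asymp_\Gamma J/m$. If $J\ge n$, apply (10). If $J<n$, then $\varepsilon\le n/m$, and (9) gives
$$\frac Jm\gtrsim_\Gamma \frac{A(\gamma)^d}{m}\Big(\frac mn\Big)^{1/\gamma}\ge r^{\rm joint}.$$

In every case $V\gtrsim_\Gamma r_t(n,m)$. This proves Theorem 3.1, and also

$$
\inf_{\hat q}\sup_p\ \mathbb E\,\mathsf H^2(p_t,\hat q)\gtrsim_\Gamma r_t(n,m). \tag{11}
$$
∎

### A.2 Proof of Theorem 3.2

This proof uses Theorem 3.3, which is proved independently in Appendix A.3. Write $q=p_t$. We begin with four lemmas.

**Lemma A.2.** *Let $\hat q$ be a distribution on $\mathcal X$ and let $\kappa\in(0,1]$. Let $s$ be the ratio of $\hat q$ clipped to $[\kappa,\zeta]$, as in step 5. Then*
$$\mathcal L_t(s,p)\lesssim dS\log(e\zeta/\kappa)\,\big(\zeta\,\mathsf H^2(q,\hat q)+\kappa\big).$$

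*Proof.* The function $(v\log v-v+1)/(\sqrt v-1)^2$ extends continuously to $[0,\infty)$ and is asymptotic to $\log v$. Therefore

$$
D(a,b)\lesssim\big(1+\log_+(a/b)\big)(\sqrt a-\sqrt b)^2. \tag{12}
$$

Let $s_0$ be the ratio clipped only from above. We claim that

$$
\sqrt{q(x)}\,\big|\sqrt{s_0(y,x)}-\sqrt{s^p(y,x)}\big|\le\sqrt\zeta\,\big|\sqrt{q(x)}-\sqrt{\hat q(x)}\big|+\big|\sqrt{\hat q(y)}-\sqrt{q(y)}\big| .
$$

Without clipping, $s_0\hat q(x)=\hat q(y)$ and this is the triangle inequality. With clipping, the left side equals $\sqrt{\zeta q(x)}-\sqrt{q(y)}$ by (3), and the claim follows from $\zeta\hat q(x)\le\hat q(y)$.

Clipping from below changes $\sqrt{s_0}$ by at most $\sqrt\kappa$. Now apply (12) and the bounds on the row and column sums of $Q$. ∎

**Lemma A.3** (Birgé [Bir06]). *For every finite family $\mathcal G$ of distributions on $\mathcal X$, there is a rule that takes $m$ i.i.d. samples from an arbitrary distribution $q$ and selects $\hat q\in\mathcal G$ with*
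$$\mathbb E\,\mathsf H^2(q,\hat q)\lesssim\min_{g\in\mathcal G}\mathsf H^2(q,g)+\frac{\log(e|\mathcal G|)}m.$$

**Lemma A.4.** *Let $q_k=\frac1k\sum_{i\le k}W_t(Z_i,\cdot)$, with $Z_i$ i.i.d. from $p$. For $\gamma\in[0,1]$,*
$$\mathbb E\,\mathsf H^2(q,q_k)\le2\,\mathbb E\min\{1,\Lambda_p/k\}\le2\big(A(\gamma)^d/k\big)^\gamma .$$

*Proof.* Fix $x$ with $q(x)>0$. The variables $Y_i=W_t(Z_i,x)/q(x)$ have mean one. Let $\bar Y$ be their average. By symmetry and Jensen's inequality given $Y_1$,
$$\mathbb E\sqrt{\bar Y}=\mathbb E\big[Y_1\bar Y^{-1/2}\big]\ge\mathbb E\big[Y_1(1+Y_1/k)^{-1/2}\big],$$
with the convention $0/0=0$. Hence
$$\mathbb E(\sqrt{\bar Y}-1)^2=2-2\,\mathbb E\sqrt{\bar Y}\le2\,\mathbb E[Y_1\min\{1,Y_1/k\}].$$
Multiply by $q(x)$ and sum over $x$ to get the first inequality. The second follows from $\min\{1,v\}\le v^\gamma$ and Theorem 3.3(a). ∎

For vectors supported on $\mathrm{supp}(q)$, let $\|v\|_q^2=\sum_xv(x)^2/q(x)$. The next lemma uses adaptive column sampling [DV06, CETW25]. Its role is similar to that of the effective dimension in kernel quadrature [Bac17].

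**Lemma A.5.** *Let $1\le\gamma<\infty$, $\lambda\in(0,1]$ and $J=A(\gamma)^d\lambda^{-1/\gamma}$. There is a space $\mathcal V$, spanned by at most $\lceil4J\log(1/\lambda)\rceil$ vectors $W_t(z,\cdot)$ with $p(z)>0$, such that*
$$\mathrm{Res}(\mathcal V):=\sum_zp(z)\,\mathrm{dist}_q\big(W_t(z,\cdot),\mathcal V\big)^2\le2\lambda J .$$

*Proof.* Start from $\mathcal V=\{0\}$. Let $b_z$ be the component of $W_t(z,\cdot)$ orthogonal to the current space. Put $\Sigma=\sum_zp(z)\,b_z\otimes b_z$, so that $\mathrm{Res}=\mathrm{tr}\,\Sigma$.

In orthonormal coordinates, $\Sigma$ is a compression of $B_p^\top B_p$. Its eigenvalues are therefore dominated by the $\lambda_j(p)$, and Theorem 3.3(b) gives $\mathrm{tr}\,\Sigma^{1/\gamma}\le A(\gamma)^d$. Thus at most $J$ eigenvalues exceed $\lambda$, and the others sum to at most $\lambda J$. If $\mathrm{Res}>2\lambda J$, Cauchy–Schwarz gives $\mathrm{tr}\,\Sigma^2\ge\mathrm{Res}^2/(4J)$.

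Adding $W_t(z,\cdot)$ to the space decreases $\mathrm{Res}$ by $\langle b_z,\Sigma b_z\rangle_q/\|b_z\|_q^2$. If $z$ is drawn with probability $p(z)\|b_z\|_q^2/\mathrm{Res}$, the mean decrease is $\mathrm{tr}\,\Sigma^2/\mathrm{Res}$. So, as long as $\mathrm{Res}>2\lambda J$, some $z$ multiplies $\mathrm{Res}$ by at most $1-1/(4J)$. Initially $\mathrm{Res}=\sum_j\lambda_j(p)\le A(\gamma)^d\le J$, and the claim follows. ∎

We now show that Algorithm 1, with a suitable $M$, satisfies

$$
\mathbb E\,\mathsf H^2(q,\hat q)\lesssim r_t(n,m)\,\log\big(e(n+m)\big)\log\big((n+m)|\mathcal X|\big). \tag{13}
$$

Theorem 3.2 then follows from Lemma A.2, with $\kappa=1/(n+m)\le r_t(n,m)$.

For $M=0$, Lemma A.4 gives $\mathbb E\,\mathsf H^2(q,\hat q)\le2r^{\rm clean}$.

For $M\ge1$, there are at most $S^{dM}(1+4m|\mathcal X|)^{M+1}$ candidates in step 4. Let $v$ belong to one of the sets covered in step 3. Moving to a net point changes $v_+$ by at most $m^{-1/2}$ in $\mathsf H$. Moving from there to a closest distribution at most doubles the distance to $q$. Apply Lemma A.3 conditionally on the clean samples to obtain

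$$
\mathbb E\,\mathsf H^2(q,\hat q)\lesssim\mathbb E\inf_v\mathsf H^2(q,v_+)+\frac{M\log(m|\mathcal X|)}m. \tag{14}
$$

It suffices to treat each term of $r^{\rm noised}$ and $r^{\rm joint}$ whose value $r$ is less than one, since $\mathsf H^2\le2$. Our constants do not depend on $\gamma$, so the endpoint $\gamma=\infty$ follows by taking $\gamma$ large.

*Noised samples, $\gamma\le1$.* Here $r=(A(\gamma)^d/m)^{\gamma/(1+\gamma)}\ge1/m$. Take $M=\lceil mr\rceil$. By Lemma A.4, some average $v$ of $M$ vectors $W_t(z,\cdot)$ has $\mathsf H^2(q,v)\le2(A(\gamma)^d/M)^\gamma\le2r$. Substitute this into (14).

*A common construction for $\gamma\ge1$.* Take $\mathcal V$ from Lemma A.5, with $\lambda\in[1/m,1]$ to be chosen. Put
$$M=\lceil4J\log(1/\lambda)\rceil+\lceil J\rceil\lesssim J\log(em).$$
With $q_k$ as in Lemma A.4 and $\Pi_{\mathcal V}$ the orthogonal projection, set $v=q_k+\Pi_{\mathcal V}(q-q_k)$. Then $v-q$ is the component of $q_k-q$ orthogonal to $\mathcal V$, so
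$$\mathbb E\|v-q\|_q^2\le\mathrm{Res}(\mathcal V)/k\le2\lambda J/k.$$
If $\|v-q\|_q\le1$, then $|v|\le2$ and $\mathsf H^2(q,v_+)\le\|v-q\|_q^2$. Otherwise the zero vector satisfies the same bound.

*Noised samples, $\gamma\ge1$.* Take $\lambda=r=(A(\gamma)^d/m)^{\gamma/(1+\gamma)}$, so that $J/m=r$. Take $k=\lceil J\rceil$, and fix a realization of $q_k$ with $\|v-q\|_q^2\le2r$. Then $v$ is a combination of at most $M$ vectors $W_t(z,\cdot)$, and (14) gives the required bound.

*Both kinds of samples.* If $n>m$, then $r^{\rm joint}\ge A(1)^d/n\ge r^{\rm clean}$, and there is nothing more to prove. If $1\le n\le m$, take $\lambda=n/m$, $k=n$ and $q_k=\bar q$. Then
$$\frac{\lambda J}{n}=\frac Jm=\frac{A(\gamma)^d}{n^{1/\gamma}m^{1-1/\gamma}}=r,$$
and (14) again gives the required bound. This proves (13). ∎

### A.3 Proof of Theorem 3.3

For $p=u$ everything factors over the tokens. One token has squared singular values $1$ (once) and $\eta$ ($S-1$ times), which gives the equality cases. For $\gamma=1$, parts (a) and (b) coincide, since $\|B_p\|_F^2=\mathbb E\Lambda_p$. For $\gamma=\infty$, part (b) says that $\mathrm{rank}\,B_p\le S^d$. In part (b) we may thus assume $\alpha:=1/\gamma\in(0,1)$.

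#### Step I: Masking diffusion

Let $U$ be the set of visible coordinates and $p_U$ the corresponding marginal of $p$. Then $\Lambda_p=1/p_U(Z_U)$. By concavity, $\mathbb E[\Lambda_p^\gamma\mid U]\le S^{\gamma|U|}$. Averaging over $U$ proves (a).

The matrix $B_pB_p^\top$ represents $\mathbb E_U\Pi_U$, where $\Pi_U$ is the projection in $L^2(p)$ onto functions of $z_U$. Let $\mathcal F_k\subset L^2(p)$ consist of the restrictions to $\mathrm{supp}(p)$ of sums of functions of levels at most $k$. Let $\Pi^\perp$ be the projection onto its orthogonal complement. Then $\dim\mathcal F_k\le\sum_{i\le k}N_i$, and

$$
\mathrm{tr}(\Pi^\perp\Pi_U)\le\mathrm{rank}(\Pi^\perp\Pi_U)\le\sum_{i>k}\binom{|U|}{i}(S-1)^i .
$$

The right side has expectation $\sum_{i>k}N_i\rho^i$.

Given $\lambda>0$, let $k$ be the largest integer in $\{0,\dots,d\}$ with $\rho^k\ge\lambda$, or $-1$ if there is none. Bound the first $\dim\mathcal F_k$ terms below by $\lambda$, and the rest by Ky Fan's maximum principle. This gives

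$$
\sum_j\min\{\lambda_j(p),\lambda\}\le\lambda\sum_{i\le k}N_i+\sum_{i>k}N_i\rho^i=\sum_iN_i\min\{\rho^i,\lambda\}.
$$

Integrate using $v^\alpha=\alpha(1-\alpha)\int_0^\infty\min\{v,\lambda\}\lambda^{\alpha-2}\,d\lambda$. We obtain $\sum_j\lambda_j(p)^\alpha\le\sum_iN_i\rho^{i\alpha}=A(\gamma)^d$, which is (b).

#### Step II: Uniform diffusion, part (a)

Now $W_\tau=e^{\tau Q}$ is symmetric, with eigenvalue $e^{-\tau k}$ on the level-$k$ space. Put $f=p/u$ and $f_\tau=W_\tau f$. The following lemma is a case of the maximum diversity theorem of Leinster and Meckes [LM16]. We include their argument.

**Lemma A.6.** *If $\tau>0$, $g\ge0$, $\mathbb E_ug=1$ and $\gamma\in[0,1]$, then $\mathbb E_u[g\,(W_\tau g)^{-\gamma}]\le1$.*

*Proof.* By continuity we may assume $0<\gamma<1$. Let $g$ maximize the left side, and put $G=W_\tau g>0$. The first-order condition says that $G^{-\gamma}-\gamma W_\tau(gG^{-\gamma-1})$ is constant on $\mathrm{supp}(g)$.

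Let $G_{\min}$ and $G_{\max}$ be the extreme values of $G$ on this support. At a point attaining $G_{\min}$, the expression is at least $(1-\gamma)G_{\min}^{-\gamma}$. At a point attaining $G_{\max}$, it is at most $(1-\gamma)G_{\max}^{-\gamma}$. Hence $G$ is constant on the support. Its value there is $\mathbb E_u[gW_\tau g]=\mathbb E_u(W_{\tau/2}g)^2\ge1$, which proves the lemma. ∎

Let $\gamma\in(0,1]$. Raising the entries of the token kernel to the power $1+\gamma$ increases the ratio of diagonal to off-diagonal entries. After normalization, the result is the token kernel at a smaller time. Comparing row sums, there is $\sigma\in(0,t)$ with

$$
\big(S^dW_t(z,x)\big)^{1+\gamma}=A_t(\gamma)^{\gamma d}\,S^dW_\sigma(z,x). \tag{15}
$$

Consequently $\mathbb E\Lambda_p^\gamma=A_t(\gamma)^{\gamma d}\,\mathbb E_u[f_\sigma f_t^{-\gamma}]$. Lemma A.6 with $g=f_\sigma$ and $\tau=t-\sigma$ proves (a).

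#### Step III: A factorization for part (b)

We combine Davies's method of exponential weights [Dav87] with the interpolation $W_\tau\log W_{t-\tau}f$ from Bakry–Émery theory [BGL14]. Put $\theta=\alpha t$ and $h=(1-\alpha)t$. Define

$$
\psi_\tau=W_\tau\log f_{t-\tau}\quad(0\le\tau\le h/2),\qquad\qquad\varphi_v=\psi_{(h-v)/2}\quad(0\le v\le h).
$$

Thus $\varphi_h=\log f_t$. Writing $[g]$ for the diagonal matrix with entries $g$, we have $B_p=B_1B_2$, where

$$
B_1=[f^{1/2}]\,W_\theta\,[e^{-\varphi_0/2}],\qquad B_2=[e^{\varphi_0/2}]\,W_h\,[e^{-\varphi_h/2}].
$$

Apply (15) at time $\theta$, with exponent $2$, to get a time $\sigma<\theta$. Jensen's inequality gives $e^{-\varphi_0}\le W_{h/2}(1/f_{t-h/2})$. Hence

$$
\|B_1\|_F^2=A_\theta(1)^d\,\mathbb E_u[f_\sigma e^{-\varphi_0}]\le A_\theta(1)^d\,\mathbb E_u\Big[\frac{f_{\sigma+h/2}}{f_{t-h/2}}\Big].
$$

The two times in the last ratio differ by $\theta-\sigma>0$, so Lemma A.6 bounds the expectation by one. Also $A_\theta(1)=1+(S-1)e^{-2\alpha t}=A_t(\gamma)$. Therefore

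$$
\|B_1\|_F^2\le A_t(\gamma)^d. \tag{16}
$$

#### Step IV: The second factor contracts volumes

We prove that, for every $j$,

$$
\prod_{i\le j}\mathsf s_i(B_2)\le\prod_{i\le j}\mathsf s_i(W_h). \tag{17}
$$

*A differential inequality for the weight.* Put $L=\log f_{t-\tau}$. Let $x^{i\to b}$ be $x$ with coordinate $i$ set to $b$. Differentiation gives

$$
-\partial_\tau\psi_\tau(x)=W_\tau\Big(\frac{Qf_{t-\tau}}{f_{t-\tau}}-QL\Big)(x)=\frac1S\sum_{i,b}\mathbb E\,\Phi\big(L(X^{i\to b})-L(X)\big),\qquad X\sim W_\tau(x,\cdot).
$$

Let $\Delta_{ib}=L(X^{i\to b})-L(X^{i\to x_i})$, which does not depend on $X_i$. Coordinate $i$ is left untouched with probability $e^{-\tau}$, and otherwise forgets its initial value. It follows that
$$\psi_\tau(x^{i\to b})-\psi_\tau(x)=e^{-\tau}\,\mathbb E\Delta_{ib}.$$
The function $\Phi$ is nonnegative and convex, with $\Phi(0)=0$. Keeping only the event that coordinate $i$ is untouched,
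$$\mathbb E\,\Phi\big(L(X^{i\to b})-L(X)\big)\ge e^{-\tau}\,\mathbb E\,\Phi(\Delta_{ib})\ge\Phi\big(e^{-\tau}\,\mathbb E\Delta_{ib}\big).$$
In terms of $\varphi$, this reads

$$
\partial_v\varphi_v(x)\ge\frac1{2S}\sum_{y\in\mathcal N(x)}\Phi\big(\varphi_v(y)-\varphi_v(x)\big). \tag{18}
$$

*A scalar inequality.* For every real $\Delta$,

$$
\Phi(\Delta)\Phi(-\Delta)\ge16\big(\cosh(\Delta/2)-1\big)^2. \tag{19}
$$

The left side equals $2-2\cosh\Delta+2\Delta\sinh\Delta-\Delta^2$. The right side equals $8\cosh\Delta-32\cosh(\Delta/2)+24$. Both are even, and their power series start at order four. For $k\ge2$, their coefficients of $\Delta^{2k}/(2k)!$ are $4k-2$ and $8-32\cdot4^{-k}$. These agree for $k=2$, and the first is larger for $k\ge3$.

*Comparison of generators.* Let $G_v=[e^{-\varphi_v/2}]\,W_v\,[e^{\varphi_0/2}]$. Then $G_0=I$, $G_h=B_2^\top$ and $\partial_vG_v=H_vG_v$, where
$$H_v=[e^{-\varphi_v/2}]\,Q\,[e^{\varphi_v/2}]-\tfrac12[\partial_v\varphi_v].$$
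Let $g$ be a real vector. Summing over unordered neighboring pairs, with $\Delta=\varphi_v(y)-\varphi_v(x)$, inequality (18) gives

$$
g^\top(H_v-Q)g\le\frac1S\sum_{\{x,y\}}\Big(2\big(\cosh(\Delta/2)-1\big)g(x)g(y)-\frac{\Phi(\Delta)}4g(x)^2-\frac{\Phi(-\Delta)}4g(y)^2\Big).
$$

Every summand is nonpositive by (19). Thus $g^\top H_vg\le g^\top Qg$.

Let $Y$ have $j$ orthonormal columns, and let $\Pi_v$ be the orthogonal projection onto the range of $G_vY$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $Q$. By Jacobi's formula and Ky Fan's principle,

$$
\partial_v\log\det(Y^\top G_v^\top G_vY)=2\,\mathrm{tr}(\Pi_vH_v)\le2\,\mathrm{tr}(\Pi_vQ)\le2\sum_{i\le j}\nu_i .
$$

Integrate over $[0,h]$ and maximize over $Y$. Since $\mathsf s_i(W_h)=e^{h\nu_i}$, this proves (17).

#### Step V: Conclusion

We use two standard facts [Bha97]. The first is Horn's inequality,
$$\prod_{i\le j}\mathsf s_i(B_1B_2)\le\prod_{i\le j}\mathsf s_i(B_1)\,\mathsf s_i(B_2).$$
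The second is that if nonincreasing nonnegative sequences satisfy $\prod_{i\le j}a_i\le\prod_{i\le j}b_i$ for all $j$, then $\sum a_i^r\le\sum b_i^r$ for all $r>0$.

These facts, (17) and Hölder's inequality give

$$
\sum_i\lambda_i(p)^\alpha\le\sum_i\big(\mathsf s_i(B_1)\,\mathsf s_i(W_h)\big)^{2\alpha}\le\|B_1\|_F^{2\alpha}\Big(\sum_i\mathsf s_i(W_h)^{\frac{2\alpha}{1-\alpha}}\Big)^{1-\alpha}.
$$

The last sum is $\mathrm{tr}\,W_{2\alpha t}=A_t(\gamma)^d$. Together with (16), this proves (b). ∎

### A.4 Proof of Theorem 3.4

If $R>\mathsf C_t$, choose $\gamma\in(0,1)$ with $\log A(\gamma)<R$. Apply Theorem 3.2, using the term of (2) that corresponds to the larger sample. This proves part 2.

For part 1, introduce the denoising loss

$$
\mathcal D(s;z,x)=\sum_{y\in\mathcal N(x)}Q(y,x)\,D\Big(\frac{W_t(z,y)}{W_t(z,x)},\,s(y,x)\Big)\ge0 .
$$

Let $Z\sim p$ and $X\sim W_t(Z,\cdot)$. By (3), the conditional mean of $W_t(Z,y)/W_t(Z,x)$ given $X=x$ is $s^p(y,x)$. Expanding $D$ therefore gives

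$$
\mathcal L_t(s,p)=\mathbb E\,\mathcal D(s;Z,X)-\mathbb E\,\mathcal D(s^p;Z,X). \tag{20}
$$

By symmetry, $\mathbb E[\mathcal D(s^u;Z,X)\mid Z=z]$ does not depend on $z$. It is a sum of $d$ equal positive terms. The last term of (20) is nonnegative and vanishes for point masses, so this common value is $\mathcal L_t^0$. Clearly $\mathcal R_t(n,m)\le\mathcal L_t^0$.

For the lower bound we may assume that all $n+m$ samples are clean, since the estimator can add noise itself. Fix $R'\in(R,\mathsf C_t)$. Let $p$ be the empirical distribution of $M=\lceil e^{R'd}\rceil$ independent uniform codewords. We average (20) over this prior.

With probability at least $1-(n+m)/M=1-o(1)$, the index of $Z$ differs from the indices of all training samples. On this event, $Z$ is uniform and $(Z,X)$ is independent of the data. By (20) with $p=u$, the first term is then at least $(1-o(1))\mathcal L_t^0$ on average, for every estimator.

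For the second term, let $\hat z(x)$ be the maximum likelihood codeword. The random coding theorem [CT06, Chapter 7] states that the average decoding error tends to zero at rates below the mutual information of the input distribution, which here is $\mathsf C_t$. Thus $\mathbb P(\hat z(X)\ne Z)\to0$.

For fixed $\kappa\in(0,1)$, let
$$s'(y,x)=\kappa+\frac{W_t(\hat z(x),y)}{W_t(\hat z(x),x)}.$$
If decoding succeeds, then $\mathcal D(s';Z,X)\le dS\kappa$. In all cases, $\mathcal D(s';Z,X)\le dS(1+\zeta+\zeta\log(\zeta/\kappa))$. By (20), $s^p$ minimizes the expected denoising loss, so the second term is at most $dS\kappa+o(d)$ on average. Let $d\to\infty$ and then $\kappa\to0$. ∎

### A.5 Proof of Theorem 3.5

Let $\hat q$ be the estimate of $p_\delta$ from (13), and put $\kappa=1/(n+m)$. For $t\ge\delta$, let $\hat q_t=\hat q\,e^{(t-\delta)Q}$. By data processing, $\mathsf H^2(p_t,\hat q_t)\le\mathsf H^2(p_\delta,\hat q)$. Apply Lemma A.2 to $\hat q_t$ at every grid time, noting that $\zeta$ decreases in $t$. The step sizes sum to at most $T$, which proves the bound on $\mathcal E_{\rm SE}$.

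For the KL upper bound, let $\tilde q=(1-\kappa)\hat q+\kappa/|\mathcal X|$. Since $\mathrm{KL}(p_\delta\|\tilde q)=\sum_xD(p_\delta(x),\tilde q(x))$, inequality (12) gives
$$\mathrm{KL}(p_\delta\|\tilde q)\lesssim\log(e|\mathcal X|/\kappa)\,\big(\mathsf H^2(p_\delta,\hat q)+\kappa\big).$$
Now apply (13). The KL lower bound follows from (11) and $\mathrm{KL}\ge\mathsf H^2$. ∎
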